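\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=cyan,citecolor=cyan]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\Comp}{\mathrm{Comp}}
\newcommand{\mfm}{\mathfrak{m}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\rc}{\mathrm{c}}
\newcommand{\rsp}{\mathrm{sp}}
\newcommand{\nut}{\nu^t_{n_t}}
\newcommand{\nus}{\nu^s_{n_s}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dl}{\frac{\delta\ell}{\delta m}}

\title{Mean-field Transfer Learning Bounds via Convexity}
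\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the generalization bounds of Aminian, Szpruch and Cohen for KL-regularized $\alpha$-ERM and fine-tuning in the mean-field regime. The proof compares two minimizers along the segment between them and applies the Cauchy--Schwarz inequality. It needs neither the Gibbs equation, nor a derivative of the minimizer, nor a second derivative of the loss, and it requires fewer moments of the data. The printed constants need a correction involving the inverse temperature. We show by an example that they fail without it, and that our $\alpha$-ERM bound has the optimal order in this parameter.
\end{abstract}

\tableofcontents

\section{Introduction}

In transfer learning, a model for a target task is trained with the help of data from a source task. For a wide one-hidden-layer neural network, the mean-field description replaces the weights by a probability measure on the parameter space. Training then minimizes a convex risk plus a Kullback--Leibler (KL) penalty, and one asks how far the training error on the target task can be from the population error.

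\citet{ASC} answer this question for two algorithms, with losses that may be unbounded in both the parameter and the data. Their main result (Theorem~4 there) bounds the expected generalization error of $\alpha$-ERM by an explicit multiple of $\alpha/n_t$, where $n_t$ is the number of target samples. Their Theorem~6 is its counterpart for fine-tuning. The proof differentiates the minimizer with respect to the data distribution. As the minimizer is known only through a fixed-point equation, this involves the second functional derivative of the risk and the resolvent of a Hilbert--Schmidt operator.

Our approach starts from the stability argument of \citet{BE}. Write the minimizers for two neighbouring datasets as $(1+h)\mu$ and $(1-h)\mu$, where $\mu$ is their average. Minimality bounds the change in the loss from below by a multiple of $\|h\|^2_{L^2(\mu)}$. Cauchy--Schwarz bounds it from above by a multiple of $\|h\|_{L^2(\mu)}$. Together with a moment estimate, these two inequalities prove the theorem.

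This paper makes three contributions.
\begin{itemize}
\item We prove both generalization bounds for all sample sizes and all regularization strengths, under weaker hypotheses (Theorems~\ref{thm:alpha} and~\ref{thm:ft}). The complete proof for $\alpha$-ERM is Appendices~\ref{app:stab} and~\ref{app:alpha}. It quotes no result beyond textbook inequalities.
\item We correct the constants. Let $\lambda$ be the inverse temperature. The printed $\alpha$-ERM bound contains a factor $(1+\alpha L_m)^2$, and we prove it with $(1+\lambda L_m)^2$ in that place. We recover it exactly as printed for $\lambda\le\alpha$, and the printed fine-tuning bound for inverse temperatures at most $1$. For unrestricted $\lambda$ both printed bounds are false (Proposition~\ref{prop:example}), so a change of this kind is unavoidable.
\item The excess-risk rates in \citet{ASC} are deduced by letting $\lambda$ grow with the sample size. We give a separate argument that recovers these rates despite the correction (Corollary~\ref{cor:excess}).
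\end{itemize}

\section{Preliminaries}

\paragraph{Notation:} The data space $\cZ$ and the parameter space $\Theta$ are Borel subsets of Euclidean spaces. We write $\cP_p$ for the probability measures with finite $p$-th moment, and $m[f]=\int f\,\dd m$. Throughout,
\[
w(z)=1+\|z\|^2,\qquad V(\theta)=\|\theta\|^4 .
\]

\begin{definition}\label{def:der}
A linear functional derivative of $F:\cP_8(\Theta)\to\mathbb R$ is a measurable function $\frac{\delta F}{\delta m}(m,\theta)$ such that, for all $m,m'\in\cP_8(\Theta)$,
\[
F(m)-F(m')=\int_0^1 (m-m')\Big[\frac{\delta F}{\delta m}\big(m'+u(m-m'),\cdot\big)\Big]\,\dd u .
\]
\end{definition}

\subsection{Problem formulation}

We observe independent samples $Z^t_1,\dots,Z^t_{n_t}$ with law $\nu^t$ (the target task) and $Z^s_1,\dots,Z^s_{n_s}$ with law $\nu^s$ (the source task). Their empirical measures are $\nut$ and $\nus$. The moments
\[
t_k=\nu^t[w^k],\qquad s_k=\nu^s[w^k]
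\]
are at least $1$ and nondecreasing in $k$. A measurable loss $\ell(m,z)\ge0$ defines the risk $\R(m,\nu)=\nu[\ell(m,\cdot)]$. Given a prior $\gamma$ on $\Theta$ and $\lambda>0$, let $\mfm(\nu)$ minimize
\begin{equation}\label{eq:obj}
m\mapsto \R(m,\nu)+\frac1\lambda H(m),\qquad H(m)=\KL(m\|\gamma).
\end{equation}
In the notation of \citet{ASC}, $\lambda=2\beta^2/\sigma^2$ and $\gamma=\gamma^\sigma$. As there, the learning algorithm is a measurable map $\nu\mapsto\mfm(\nu)$. Minimality is the only other property of this map that we use.

\textbf{$\alpha$-ERM:} For $\alpha\in[0,1]$, the output is $\mfm(\nu_\alpha)$, where $\nu_\alpha=\alpha\nut+(1-\alpha)\nus$.

\textbf{Fine-tuning:} The parameter $\theta=(\theta_\rc,\theta_\rsp)\in\Theta_\rc\times\Theta_\rsp$ has a common part and a task-specific part. The first stage computes $\mfm(\nus)$ with $\lambda=\lambda_s$ and keeps its $\theta_\rc$-marginal $m_\rc$. The second stage outputs $m_\rc\otimes m_\rsp$, where $m_\rsp$ minimizes
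\[
\R(m_\rc\otimes m_\rsp,\nut)+\frac1{\lambda_t}\KL(m_\rsp\|\gamma_\rsp)
\]
for a prior $\gamma_\rsp$ on $\Theta_\rsp$.

\textbf{Generalization error:} The weak transfer generalization error (WTGE) of an algorithm with output $m$ is
\[
\gen=\E\big[\R(m,\nu^t)-\R(m,\nut)\big].
\]

\subsection{Related works}

\paragraph{Mean-field generalization:} The method of differentiating the minimizer comes from \citet{ACS}. It is applied to transfer learning by \citet{ASC} and to stochastic control by \citet{BCR}. The closest short proof that we know is due to \citet{AHRSC}, for graph neural networks. They use the Gibbs equation to bound the error from below by a symmetrized KL divergence, and a Pinsker-type inequality to bound it from above. Our proof has the same two-sided shape. Their upper bound assumes bounded units and a bounded loss gradient, so it does not cover the theorems considered here.

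\paragraph{Stability and divergences:} \citet{BE} prove stability of KL regularization for bounded losses that are linear in the measure. We take from them both the resampling identity and the comparison of each minimizer with convex combinations of the two; see also \citet{SSSS}. Up to a constant, $\|h\|^2_{L^2(\mu)}$ is the triangular discrimination, and the series that relates it to entropy is in \citet{Topsoe}. \citet{FK} pair this divergence with Cauchy--Schwarz in contextual bandits. The weighted Pinsker inequalities of \citet{BV} also handle unbounded functions, but here they would call for exponential moments of a minimizer. Our step is to run the Bousquet--Elisseeff comparison in $L^2(\mu)$, where one polynomial moment suffices.

\section{Generalization Errors via Convexity}\label{sec:stab}

This section bounds the WTGE by a moment of the trained measure. The proofs are in Appendix~\ref{app:stab}. The moment itself is controlled by a form of the Gibbs variational principle.

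\begin{lemma}[Moments]\label{lem:mom}
Let $f\ge0$ be such that $\gamma_f=e^f\gamma/\gamma[e^f]$ is well defined and $\gamma_f[f]<\infty$. Then, for every probability measure $m$ and every data measure $\nu$,
\[
m[f]\le\gamma_f[f]+H(m)-H(\gamma_f),\qquad
\mfm(\nu)[f]\le\gamma_f[f]+\lambda\R(\gamma_f,\nu).
\]
\end{lemma}

\begin{assumption}\label{ass:main}
The probability measure $\tilde\gamma\propto e^{V^2}\gamma$ is well defined, and $M_4=\tilde\gamma[V]$ and $M_8=\tilde\gamma[V^2]$ are finite. The loss is convex in $m\in\cP_8(\Theta)$ and has a linear functional derivative. For some $L_m,L_e>0$ and $b\ge1$,
\[
0\le\ell(m,z)\le L_m\big(b+m[V]\big)w(z),\qquad
\Big|\dl(m,z,\theta)\Big|\le L_e\big(b+m[V]+V(\theta)\big)w(z).
\]
\end{assumption}

For $b=1$ these are the convexity and growth conditions of \citet[Assumptions~2(i) and~3]{ASC}. Allowing $b>1$ will make fine-tuning a special case. Under Assumption~\ref{ass:main}, Lemma~\ref{lem:mom} with $f=V^2$ gives
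\begin{equation}\label{eq:mom}
\mfm(\nu)[V^2]\le M_8+\lambda L_m(b+M_4)\,\nu[w].
\end{equation}

\begin{lemma}[Stability]\label{lem:stab}
Suppose Assumption~\ref{ass:main} holds. Let $\nu,\nu'\in\cP_2(\cZ)$ satisfy $\nu'=\nu+a(\delta_{z'}-\delta_z)$ with $a\ge0$. Put $m=\mfm(\nu)$, $m'=\mfm(\nu')$ and
\[
D=\ell(m,z')-\ell(m,z)+\ell(m',z)-\ell(m',z').
\]
Then
\[
0\le D\le 3\lambda aL_e^2\,\big(w(z)+w(z')\big)^2\big(b^2+m[V^2]+m'[V^2]\big).
\]
\end{lemma}

Averaging this inequality over the data gives the following.

\begin{proposition}\label{prop:gen}
Suppose Assumption~\ref{ass:main} holds and $t_3,s_1<\infty$. The WTGE of $m=\mfm(\nu_\alpha)$ satisfies
\[
0\le\gen\le\frac{3\alpha\lambda L_e^2}{n_t}\,
\E\Big[\big(w(Z_1^t)^2+t_2\big)\big(b^2+2m[V^2]\big)\Big].
\]
\end{proposition}

\section{KL-regularized Transfer Learning}\label{sec:main}

We now state explicit bounds for the two algorithms and compare them with the printed ones. The proofs are in Appendix~\ref{app:main}.

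\subsection{\texorpdfstring{$\alpha$}{alpha}-ERM}

\begin{theorem}[WTGE of $\alpha$-ERM]\label{thm:alpha}
Suppose Assumption~\ref{ass:main} holds and $t_3,s_1<\infty$. For all $\lambda>0$, $\alpha\in[0,1]$ and $n_t,n_s\ge1$,
\begin{equation}\label{eq:main}
0\le\gen\le\frac{6\alpha\lambda L_e^2}{n_t}
\Big[(b^2+2M_8)\,t_2+2\lambda L_m(b+M_4)\big(\alpha t_3+(1-\alpha)t_2s_1\big)\Big].
\end{equation}
In particular, for $b=1$ and $\Comp=(1+2M_8+2M_4)^2$,
\begin{equation}\label{eq:form}
|\gen|\le\sqrt2\,L_e^2(1+\lambda L_m)^2\,\frac{\alpha\lambda}{n_t}\,\Comp\,
\big[(2+\alpha)^2t_4+(1-\alpha)^2t_2s_2\big].
\end{equation}
\end{theorem}

\begin{remark}\label{rem:alpha}
Theorem~4 of \citet{ASC} is \eqref{eq:form} with $(1+\alpha L_m)^2(1+2/n_t)^2$ in place of $(1+\lambda L_m)^2$. It therefore follows as printed whenever $\lambda\le\alpha$. It assumes eight moments of the target data and four of the source data, whereas \eqref{eq:main} needs six and two.
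\end{remark}

\subsection{Fine-tuning}

Write $V_\rc=\|\theta_\rc\|^4$ and $V_\rsp=\|\theta_\rsp\|^4$, and define the probability measures $\hat\gamma\propto e^{V_\rc^2}\gamma$ and $\tilde\gamma_\rsp\propto e^{V_\rsp^2}\gamma_\rsp$. The complexity term of \citet{ASC} for fine-tuning is $Q^2$, where
\[
Q=1+\hat\gamma\big[2V_\rc+V_\rc^2+V_\rsp\big]+\tilde\gamma_\rsp\big[V_\rsp+2V_\rsp^2\big].
\]

\begin{assumption}\label{ass:ft}
The quantity $Q$ is well defined and finite. For each $m_\rc\in\cP_8(\Theta_\rc)$, the loss $\ell(m_\rc\otimes\cdot\,,z)$ satisfies Assumption~\ref{ass:main} on $\Theta_\rsp$, with prior $\gamma_\rsp$, fixed constants $L_m,L_e$, and $b=1+m_\rc[V_\rc]$. Also, $\ell(\hat\gamma,z)\le L_m(1+\hat\gamma[V_\rc+V_\rsp])w(z)$.
\end{assumption}

This is Assumption~4 of \citet{ASC} together with convexity. The last condition is their growth bound at $\hat\gamma$, which their proof also uses. It follows from the preceding condition when $\gamma$ is a product measure.

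\begin{theorem}[WTGE of fine-tuning]\label{thm:ft}
Suppose Assumption~\ref{ass:ft} holds and $t_3,s_1<\infty$. For all $\lambda_s,\lambda_t>0$ and $n_t,n_s\ge1$,
\[
0\le\gen\le\frac{15\lambda_t}{n_t}\,L_e^2(1+\lambda_sL_m)(1+\lambda_tL_m)\,Q\,s_1t_3 .
\]
\end{theorem}

\begin{remark}\label{rem:ft}
The bound in Theorem~6 of \citet{ASC} is
\[
\frac{16\lambda_t}{n_t}\Big(1+\frac2{n_t}\Big)^2L_e^2(1+L_m)^2\,Q^2s_2t_4 .
\]
It follows as printed whenever $\lambda_s,\lambda_t\le1$.
\end{remark}

\subsection{Discussion}\label{sec:disc}

Nothing in this subsection is needed for Theorems~\ref{thm:alpha} and~\ref{thm:ft}.

\textbf{The correction is necessary:} The moment estimate in \citet[Lemma~6]{ASC} is the second inequality of Lemma~\ref{lem:mom} without the factor $\lambda$. As a result, the printed bounds are linear in $\lambda$. The true error can grow faster.

\begin{proposition}\label{prop:example}
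Let $\Theta=\mathbb R$ and $\gamma\propto e^{-2|\theta|^p}$ with $p\ge8$. Let both tasks be uniform on $\{-1,1\}$, with $n_t=n_s=n$. For every sufficiently large $\lambda$ there is a bounded loss, with bounded continuous functional derivatives of every order, which satisfies Assumption~\ref{ass:main} with $b=L_e=1$ and $L_m=3$, and for which
\[
\lim_{n\to\infty}n\cdot\gen\ge\frac{\alpha}{9}\,\lambda^{1+8/p}\qquad\text{for all }\alpha\in[0,1].
\]
\end{proposition}

In this example the printed bound of Remark~\ref{rem:alpha} would give $n\cdot\gen\le C\alpha\lambda$ with $C$ independent of $\lambda$, so it fails. The case $p=8$ shows that the order $\alpha\lambda^2/n_t$ in \eqref{eq:main} is attained. Taking $\alpha=1$ and a loss that ignores $\theta_\rc$ refutes the printed bound of Remark~\ref{rem:ft} for large $\lambda_t$. Any $p>8$ meets the tail condition on the prior that \citet{ASC} impose for fine-tuning.

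For small $\alpha$, the printed $\alpha$-ERM bound fails even at inverse temperature $1$. To see this, take $\alpha=1/\lambda$ in the example and replace $(\ell,\lambda)$ by $(\lambda\ell,1)$. The minimizer and the unbounded ratio $n\cdot\gen/(\alpha\lambda L_e^2)$ are unchanged, while now $\alpha L_m=3$.

\textbf{Excess risk:} A direct use of \eqref{eq:main} would balance $\lambda^2/n$ against a bias of order $1/\lambda$ and give the rate $n^{-1/3}$. The rate $n^{-1/2}$ is restored by absorbing the moment in Proposition~\ref{prop:gen} into the KL penalty, in the manner of PAC-Bayesian arguments \citep{Catoni}. Put
\[
\bar\nu=\alpha\nu^t+(1-\alpha)\nu^s,\qquad
a=\max\Big(\frac\alpha{n_t},\frac{1-\alpha}{n_s}\Big),\qquad
W=\max(t_4,s_4)^{1/4}.
\]

\begin{proposition}\label{prop:oracle}
Suppose Assumption~\ref{ass:main} holds and $5L_eW\lambda\sqrt a\le1$. For $m=\mfm(\nu_\alpha)$ and every $q\in\cP_8(\Theta)$,
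\[
\E\Big[\R(m,\bar\nu)+\frac{H(m)}{2\lambda}\Big]\le\R(q,\bar\nu)+\frac{H(q)}\lambda+C_0b^2\lambda a,
\]
where $C_0=6L_e^2W^2\big(1+3M_8+L_m(1+M_4)/L_e\big)$.
\end{proposition}

Suppose that $\bar m^t\in\cP_8(\Theta)$ minimizes the target risk. The excess risk of an output $m$ and the distance between the tasks are
\[
\mathcal E=\E\,\R(m,\nu^t)-\R(\bar m^t,\nu^t),\qquad
d=\sup_{0\le f\le w}\big|\nu^t[f]-\nu^s[f]\big| .
\]

\begin{corollary}\label{cor:excess}
Assume the hypotheses of Proposition~\ref{prop:oracle} with $b=1$, and let $\bar m$ minimize $\R(\cdot,\bar\nu)$, with $K=H(\bar m)<\infty$.

(i) For $\alpha$-ERM, $\mathcal E\le C\big(\lambda a+(1-\alpha)d\big)+K/\lambda$.

(ii) For fine-tuning, take $\alpha=0$ and $\lambda=\lambda_s$ in these hypotheses. Suppose also that Assumption~\ref{ass:ft} holds, that $5L_eW\lambda_t\le\sqrt{n_t}$, and that $\ell(m,z)$ depends on $m$ only through its two marginals. Let $\tilde m$ be a measurable choice of minimizer of $\R(m_\rc\otimes\cdot\,,\nu^t)$. Then
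\[
\mathcal E\le C\Big(\frac{\lambda_t}{n_t}+\frac{\lambda_s}{n_s}+d\Big)+\frac{\E\,\KL(\tilde m\|\gamma_\rsp)}{\lambda_t}+\frac K{\lambda_s}.
\]
The constant $C$ depends only on $L_e,L_m,W,K,\bar m^t[V]$ and the priors.
\end{corollary}

The condition on marginals is implicit in the proof of \citet[Theorem~7]{ASC}, where the first-stage minimizer is treated as a product measure. Suppose $d=0$ and the KL terms stay bounded. With $\alpha=n_t/(n_t+n_s)$ and the largest permitted inverse temperatures, the corollary gives the rates $(n_t+n_s)^{-1/2}$ and $n_t^{-1/2}+n_s^{-1/2}$ of their Table~1. We do not claim their excess-risk inequalities for larger inverse temperatures.

\textbf{Comparison to previous works:} Table~\ref{tab} lists what each proof covers and what it uses.

\begin{table}[htb]
\centering\small
\caption{Proofs of $O(1/n)$ generalization bounds in the mean-field regime.}\label{tab}
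\begin{tabular}{lccc}
\toprule
 & \citet{ASC} & \citet{AHRSC} & This paper\\
\midrule
Covers unbounded $\delta\ell/\delta m$ & yes & no & yes\\
Uses the Gibbs equation & yes & yes & no\\
Differentiates the minimizer & yes & no & no\\
Inverts an operator & yes & no & no\\
Uses a Pinsker-type inequality & no & yes & no\\
\bottomrule
\end{tabular}
\end{table}

\section{Application}

A one-hidden-layer network has the loss $\ell(m,z)=\ell_o(m[\phi_x],y)$, where $z=(x,y)$ and $\phi_x(\theta)=\theta_\rsp\,\varphi(\theta_\rc\cdot x)$. Let the activation $\varphi$ have linear growth. Let $\ell_o\ge0$ be convex and differentiable in its first argument, with quadratic growth and with a derivative of linear growth. Then $|\phi_x|\le c\,(1+\sqrt V)\sqrt{w(z)}$ for a constant $c$, and
\[
\dl(m,z,\theta)=\partial_{\hat y}\ell_o(m[\phi_x],y)\,\big(\phi_x(\theta)-m[\phi_x]\big).
\]
Multiplying the growth bounds gives Assumption~\ref{ass:main}, for any prior with $M_8<\infty$. Averaging the derivative over $m_\rc$ and using $V\le2(V_\rc+V_\rsp)$ gives Assumption~\ref{ass:ft}, for any priors with $Q<\infty$. Hence Theorems~\ref{thm:alpha} and~\ref{thm:ft} apply, for instance to ReLU networks with quadratic loss. No bound on a second derivative of $\ell_o$ is needed.

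\section{Conclusions and Future Works}

The generalization bounds for mean-field $\alpha$-ERM and fine-tuning follow from convexity, Cauchy--Schwarz and one moment estimate. For $\alpha$-ERM, this argument gives the correct worst-case order in the inverse temperature. The loss in Proposition~\ref{prop:example} is built to push mass into the tails of the prior. We leave open whether standard network losses admit a bound that is linear in $\lambda$ at all temperatures.

\appendix

\section{Proofs and details from Section~\ref{sec:stab}}\label{app:stab}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
With $\kappa=\log\gamma[e^f]$,
\[
H(m)=\KL(m\|\gamma_f)+m[f]-\kappa\ge m[f]-\kappa,\qquad H(\gamma_f)=\gamma_f[f]-\kappa .
\]
Subtracting gives the first inequality. For $m=\mfm(\nu)$, comparison with $\gamma_f$ in \eqref{eq:obj} and $\ell\ge0$ give $H(m)-H(\gamma_f)\le\lambda\R(\gamma_f,\nu)$, and the second follows.
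\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
By comparison with $\tilde\gamma$ and by \eqref{eq:mom}, both minimizers have finite entropy and lie in $\cP_8(\Theta)$. Let $\mu=(m+m')/2$, and write $m=(1+h)\mu$ and $m'=(1-h)\mu$ with $|h|\le1$. The segment from $m'$ to $m$ is
\[
m_\tau=(1+\tau h)\mu=\tfrac{1+\tau}2\,m+\tfrac{1-\tau}2\,m',\qquad -1\le\tau\le1 .
\]

\emph{Lower bound on $D$.} For $0<\tau<1$, minimality and the convexity of the risk give
\begin{align*}
H(m)-H(m_\tau)&\le\lambda\tfrac{1-\tau}2\big(\R(m',\nu)-\R(m,\nu)\big),\\
H(m')-H(m_{-\tau})&\le\lambda\tfrac{1-\tau}2\big(\R(m,\nu')-\R(m',\nu')\big).
\end{align*}
The right sides add up to $\lambda aD(1-\tau)/2$. For the left sides, note that for $0\le\tau\le1$ we have $H(m_\tau)+H(m_{-\tau})=2H(\mu)+\mu[\psi(\tau h)]$, where
\[
\psi(x)=(1+x)\log(1+x)+(1-x)\log(1-x)=\sum_{k\ge1}\frac{x^{2k}}{k(2k-1)},\qquad |x|\le1 .
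\]
So the left sides add up to $\mu[\psi(h)-\psi(\tau h)]\ge(1-\tau^2)\mu[h^2]$. Dividing by $(1-\tau)/2$ and letting $\tau\uparrow1$, we obtain
\begin{equation}\label{eq:low}
4\mu[h^2]\le\lambda aD .
\end{equation}
In particular $D\ge0$. (If $a=0$, then $m=m'$ and $D=0$.)

\emph{Upper bound on $D$.} The average of $m_\tau[V]$ over $\tau\in[-1,1]$ is $\mu[V]$. Definition~\ref{def:der} and Assumption~\ref{ass:main} therefore give
\[
|\ell(m,z)-\ell(m',z)|=\bigg|\int_{-1}^1\mu\Big[h\,\dl(m_\tau,z,\cdot)\Big]\dd\tau\bigg|
\le2L_ew(z)\,\mu\big[|h|\,G\big],
\]
where $G=b+\mu[V]+V$. The same holds at $z'$. By Cauchy--Schwarz and \eqref{eq:low},
\[
D^2\le L_e^2\big(w(z)+w(z')\big)^2\mu[G^2]\cdot4\mu[h^2]
\le L_e^2\big(w(z)+w(z')\big)^2\mu[G^2]\cdot\lambda aD .
\]
The lemma follows, since $\mu[G^2]\le3(b^2+2\mu[V^2])=3(b^2+m[V^2]+m'[V^2])$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
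Let $Z=Z_1^t$, let $Z'\sim\nu^t$ be independent of the data, and let $m'$ be the output when $Z'$ replaces $Z$. By \eqref{eq:mom}, the losses of $m$ and $m'$ at $Z$ and $Z'$ are integrable. Since $m$ is symmetric in the target samples,
\[
\gen=\E\big[\ell(m,Z')-\ell(m,Z)\big].
\]
Exchanging $Z$ and $Z'$ preserves the joint law and exchanges $m$ and $m'$. Thus $\gen=\frac12\E D$, with $D$ as in Lemma~\ref{lem:stab} and $a=\alpha/n_t$. That lemma and $(x+y)^2\le2x^2+2y^2$ give
\[
0\le\gen\le3\lambda aL_e^2\,\E\Big[\big(w(Z)^2+w(Z')^2\big)\big(b^2+m[V^2]+m'[V^2]\big)\Big].
\]
The same exchange lets us replace $m'$ by $m$. As $Z'$ is independent of $m$, we may then replace $w(Z')^2$ by $t_2$.
\end{proof}

\section{Proofs and details from Section~\ref{sec:main}}\label{app:main}

\subsection{\texorpdfstring{$\alpha$}{alpha}-ERM}\label{app:alpha}

\begin{proof}[Proof of Theorem~\ref{thm:alpha}]
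Put $B=\alpha t_3+(1-\alpha)t_2s_1$. Since $t_1t_2\le t_3$, both $\E\big[w(Z_1^t)^2\nu_\alpha[w]\big]$ and $t_2\,\E\,\nu_\alpha[w]$ are at most $B$. Substituting \eqref{eq:mom} into Proposition~\ref{prop:gen} now gives \eqref{eq:main}.

For \eqref{eq:form}, let $P=(2+\alpha)^2t_4+(1-\alpha)^2t_2s_2$. Then $P\ge5t_2$, and
\[
P\ge4\alpha t_3+\big(4+(1-\alpha)^2s_1^2\big)t_2\ge4B .
\]
With $b=1$ and $x=\lambda L_m$, the right side of \eqref{eq:main} is therefore at most $(\frac65+3x)L_e^2\frac{\alpha\lambda}{n_t}\Comp\,P$. Finally, $\frac65+3x\le\frac75(1+x)^2\le\sqrt2(1+x)^2$, because $7x^2-x+1>0$.
\end{proof}

\subsection{Fine-tuning}

\begin{proof}[Proof of Theorem~\ref{thm:ft}]
Condition on the source data. The second stage is then $\alpha$-ERM on $\Theta_\rsp$ with $\alpha=1$ and $b=1+m_\rc[V_\rc]$, and $M_4,M_8$ are the moments of $\tilde\gamma_\rsp$. Put $S=m_\rc[V_\rc^2]$ and $T=1+S+M_4+M_8$. Lemma~\ref{lem:mom}, applied to the first stage with $f=V_\rc^2$, gives
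\[
S\le\hat\gamma[V_\rc^2]+\lambda_sL_mQ\,\nus[w],\qquad\text{hence}\qquad \E T\le(1+\lambda_sL_m)Qs_1 .
\]
Since $b\le1+\sqrt S\le\frac54+S$, we have $b^2+2M_8\le2T$ and $b+M_4\le\frac54T$. By \eqref{eq:main}, the conditional WTGE is nonnegative and at most
\[
\frac{6\lambda_tL_e^2}{n_t}\Big(2+\frac52\lambda_tL_m\Big)Tt_3\le\frac{15\lambda_tL_e^2}{n_t}(1+\lambda_tL_m)\,Tt_3 .
\]
Taking the expectation over the source data completes the proof.
\end{proof}

\subsection{The example}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
For large $\lambda$, define $r>0$ by $\gamma(|\theta|\ge r+1)=e^{-\lambda/2}$. Then $\lambda\sim4r^p$ as $\lambda\to\infty$. Let $\chi:\mathbb R\to[-1,1]$ be odd and continuous, equal to $0$ on $[0,r]$ and to $1$ on $[r+1,\infty)$. Thus $r^4|\chi|\le V$. Let $\rho$ be the convolution of $\max(2+x,0)$ with a smooth even probability density supported in $[-1,1]$. It is smooth, convex, nonnegative and $1$-Lipschitz, and $\rho(x)\ge2+x$ with equality for $x\ge-1$. Define
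\[
\ell(m,z)=1-m[\chi^2]+\rho\big(zr^4m[\chi]\big),\qquad z=\pm1 .
\]
This loss is convex and has the stated regularity. It satisfies $0\le\ell\le3+m[V]$ and
\[
\Big|\dl\Big|\le\big|\chi^2-m[\chi^2]\big|+r^4\big|\chi-m[\chi]\big|\le1+m[V]+V .
\]

Let $U$ and $U_t$ be the means of $\nu_\alpha$ and $\nut$. Then
\[
\R(m,\nu_\alpha)\ge3-m[\chi^2-Ur^4\chi],
\]
with equality when $|r^4m[\chi]|\le1$. The right side is affine in $m$, and its sum with $H(m)/\lambda$ equals $\KL(m\|g_U)/\lambda$ plus a constant, where
\[
g_u\propto\exp\big(\lambda\chi^2-\lambda ur^4\chi\big)\gamma .
\]
The function $v(u)=r^4g_u[\chi]$ is smooth and bounded, with $v(0)=0$ and $v'(0)=-\lambda r^8g_0[\chi^2]$. Choose $\varepsilon>0$ such that $|v|\le1$ on $[-\varepsilon,\varepsilon]$. On the event $|U|\le\varepsilon$, the lower bound on the risk is an equality at $g_U$. Hence $\mfm(\nu_\alpha)=g_U$ on this event, and
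\[
\R(g_U,\nu^t)-\R(g_U,\nut)=-U_t\,v(U).
\]
Now fix $\lambda$ and let $n\to\infty$. We have $\E U^4=O(n^{-2})$, so $\mathbb P(|U|>\varepsilon)=O(n^{-2})$ and $\E[|U_t|U^2]=O(n^{-3/2})$. Also $\E[U_tU]=\alpha/n$. Since the loss is bounded, Taylor expansion of $v$ gives
\[
n\cdot\gen\longrightarrow\alpha\lambda r^8g_0[\chi^2].
\]
By the choice of $r$, we have $\gamma[e^{\lambda\chi^2}]\ge e^{\lambda/2}$, and so
\[
0\le H(g_0)=\lambda g_0[\chi^2]-\log\gamma[e^{\lambda\chi^2}]\le\lambda\big(g_0[\chi^2]-\tfrac12\big).
\]
The limit is therefore at least $\alpha\lambda r^8/2$. As $r^8\sim(\lambda/4)^{8/p}\ge\lambda^{8/p}/4$, the claim follows.
\end{proof}

\subsection{Excess risk}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
List all the samples as $Z_i$, so that $\nu_\alpha=\sum_ia_i\delta_{Z_i}$ with $\sum_ia_i=1$ and $0\le a_i\le a$. Put
\[
\Delta=\E\big[\R(m,\bar\nu)-\R(m,\nu_\alpha)\big],\qquad
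X=\sum_ia_i^2\big(w(Z_i)^2+\E[w(Z_i)^2]\big),\qquad Y=m[V^2].
\]
Apply Proposition~\ref{prop:gen} to each task, average over the samples of that task, and add with weights $\alpha$ and $1-\alpha$. This gives $\Delta\le3\lambda L_e^2\,\E[X(b^2+2Y)]$. We have $\E X\le2aW^2$ and, by independence, $\operatorname{Var}X\le a^3W^4$. Bounding $\operatorname{Cov}(X,Y)$ by Cauchy--Schwarz,
\[
\Delta\le6\lambda aL_e^2W^2\big(b^2+2\E Y+\sqrt a\,\|Y\|_{L^2}\big).
\]
Lemma~\ref{lem:mom} gives $Y\le M_8+H(m)$. Inequality \eqref{eq:mom} and the condition on $\lambda$ give $\sqrt a\,\|Y\|_{L^2}\le M_8+L_m(b+M_4)/L_e$. The same condition gives $12\lambda aL_e^2W^2\le1/(2\lambda)$. Hence
\[
\Delta\le C_0b^2\lambda a+\frac{\E H(m)}{2\lambda}.
\]
By minimality, $\E[\R(m,\nu_\alpha)+H(m)/\lambda]\le\R(q,\bar\nu)+H(q)/\lambda$. The choice $q=\tilde\gamma$ shows that $\E H(m)<\infty$. Adding the last two inequalities proves the claim.
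\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:excess}]
(i) Take $q=\bar m$ in Proposition~\ref{prop:oracle}. Since $\R(m,\bar\nu)\ge\R(\bar m,\bar\nu)$, we get $\E H(m)\le2K+2C_0\lambda^2a\le C$. By Lemma~\ref{lem:mom},
\begin{equation}\label{eq:unif}
\E\,m[V^2]\le C .
\end{equation}
Since $\R(\bar m,\bar\nu)\le\R(\bar m^t,\bar\nu)$, we also get
\[
\E\,\R(m,\bar\nu)-\R(\bar m^t,\bar\nu)\le K/\lambda+C_0\lambda a .
\]
For any $q\in\cP_8(\Theta)$, the growth bound on $\ell$ gives $|\R(q,\nu^t)-\R(q,\bar\nu)|\le(1-\alpha)L_m(1+q[V])\,d$. Apply this to $q=m$ and $q=\bar m^t$, and use \eqref{eq:unif}.

(ii) Condition on the source data, and apply Proposition~\ref{prop:oracle} to the second stage with $\alpha=1$, $b=1+m_\rc[V_\rc]$ and $q=\tilde m$. By \eqref{eq:unif} for the first stage, $\E b^2\le C$. Thus
\[
\E\,\R(m_\rc\otimes m_\rsp,\nu^t)\le\E\,\R(m_\rc\otimes\tilde m,\nu^t)+\frac{\E\,\KL(\tilde m\|\gamma_\rsp)}{\lambda_t}+\frac{C\lambda_t}{n_t}.
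\]
The condition on marginals and the minimality of $\tilde m$ give $\R(m_\rc\otimes\tilde m,\nu^t)\le\R(\mfm(\nus),\nu^t)$. Part (i) with $\alpha=0$ bounds the expectation of the last quantity.
\end{proof}

\end{document}
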